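# Quadratic Forms and the Mean of a Ridge-Regularized Inverse Wishart Matrix, to Within One Degree of Freedom

Claude

*Autonomous unpublished manuscript*

## Abstract

The finite-sample theory of AIC, $C_p$ and Hotelling's $T^2$ rests on two facts about a Wishart matrix $S\sim\mathcal W_p(\Sigma,m)$. The mean of $S^{-1}$ is known, and $S$ may be replaced by a chi-square multiple of $\Sigma$ in any quadratic form $b'S^{-1}b$. Both facts are lost when a ridge is added. We restore them as two-sided inequalities that hold for every $m$, every $p$, every positive definite $\Sigma$ and every nonrandom $\lambda>0$.

For each $b$, the variable $b'(S+\lambda I)^{-1}b$ lies stochastically between $b'(A_{m+1}\Sigma+\lambda I)^{-1}b$ and $b'(A_{m-1}\Sigma+\lambda I)^{-1}b$, where the scalar $A_t$ has an explicit law that does not depend on $b$. A rank $r$ version holds with indices $m\pm r$ when $m\ge 2r$. In the Loewner order, $E[(S+\lambda I)^{-1}]$ lies between its Marchenko–Pastur approximations for $m+1$ and $m-1$ observations. None of these shifts can be reduced in general.

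For normal multivariate regression, we bracket the bias correction of the ridge-type AIC in overspecified models. For a fixed number of nested models and a diverging number of effective residual degrees of freedom, we also determine exactly when some penalty makes the ridge-type $C_p$ consistent.

*Key words and phrases:* Akaike information criterion, deterministic equivalent, Mallows' $C_p$, regularized Hotelling statistic, ridge estimator, stochastic order, Wishart distribution.

## 1 Introduction

Let $Y$ be an $n\times p$ matrix of responses following the normal regression model

$$Y=X\beta+E, \tag{1}$$

where $X$ is a fixed $n\times k$ matrix of rank $k$ and the rows of $E$ are independent $\mathcal N_p(0,\Sigma)$ vectors. The residual sum of squares matrix $S$ has the Wishart distribution $\mathcal W_p(\Sigma,m)$ with $m=n-k$. Two classical facts govern the selection of regressors:

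$$E[S^{-1}]=\{(m-p-1)\Sigma\}^{-1}\qquad(m>p+1), \tag{2}$$

$$b'S^{-1}b\ \overset{d}{=}\ b'(\chi^2_{m-p+1}\Sigma)^{-1}b\quad\text{for every }b\qquad(m\ge p). \tag{3}$$

The first yields the penalty $np(p+1+2k)/(n-k-p-1)$ of the corrected AIC; see Bedrick and Tsai (1994) and Fujikoshi and Satoh (1997). The second yields the $F$ distribution of Hotelling's statistic, and hence the probability that a criterion retains a given variable. For the high-dimensional consistency theory of these criteria, see Yanagihara, Wakaki and Fujikoshi (2015) and Bai, Choi, Fujikoshi and Hu (2022).

Srivastava and Kubokawa (2010) replaced $S/n$ by a ridge-type estimator $\widehat\Sigma_\lambda=(S+\lambda I)/n$, and their simulations showed a large improvement when $p$ is near $n$. The ridge destroys the invariance behind (2) and (3). They therefore expanded the bias in powers of a bounded, data-dependent $\lambda$, assuming $p<n-k-3$ and $p/n\to c\in(0,1)$.

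Most of what is known about $(S+\lambda I)^{-1}$ is likewise approximate. The equation of Marchenko and Pastur (1967) supplies a deterministic equivalent, whose accuracy for quadratic forms was studied by El Karoui and Kösters (2011) and Knowles and Yin (2017). Cheng and Montanari (2024) obtained dimension-free bounds under conditions linking the sample size, the ridge and the spectrum. Stark and Dörnemann (2026) obtained quantitative approximations under fourth moment conditions. Normal limits for the regularized Hotelling statistic are due to Chen et al. (2011) and Li et al. (2020). Many of these results allow nonnormal data, but they involve limits or unspecified constants.

For the ridgeless limit with $p>m$, Dereziński, Liang and Mahoney (2020) found an exact mean after replacing independent sampling by a determinantal design. For independent sampling, Dereziński, Liang, Liao and Mahoney (2020) and Dereziński and Rebrova (2024) gave two-sided Loewner bounds when the stable rank is large compared with $m$.

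In this paper we show that (2) and (3) survive the ridge, for arbitrary $m,p,\Sigma$ and nonrandom $\lambda>0$, at the price of one degree of freedom in either direction. The chi-square variable in (3) is replaced by a variable $A_t$ with density proportional to

$$a^{t/2-1}e^{-a/2}\,|a\Sigma+\lambda I|^{-1/2},\qquad a>0. \tag{4}$$

The inequalities have no remainder terms. They apply in every direction $b$, arbitrarily far into the tails, and whether $p$ is below, equal to or above $m$.

The results and their consequences for AIC and $C_p$ are stated in Section 2 and proved in Section 3. Section 4 shows that the shifts are sharp and examines the case $p=m$. Section 5 contains concluding remarks, and two lemmas are proved in the Appendix.

## 2 Ridge-type distribution theory and variable selection

Throughout, $S\sim\mathcal W_p(\Sigma,m)$, where $m,p\ge1$ are integers and $\Sigma$ is positive definite with eigenvalues $\sigma_1,\dots,\sigma_p$. The matrix $S$ may be singular. The ridge $\lambda>0$ is nonrandom, and

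$$G=(S+\lambda I)^{-1}.$$

The symbol $\preceq$ denotes the Loewner order, and "increasing" and "decreasing" are meant in the weak sense. A positive definite ridge matrix in place of $\lambda I$ reduces to this case by a linear transformation.

### 2.1 Quadratic forms

For an integer $r\ge1$ and real $t>r-1$, let $A_t^{(r)}$ be a positive definite $r\times r$ random matrix with density proportional to

$$|A|^{(t-r-1)/2}\,\mathrm{etr}(-A/2)\prod_{j=1}^p|\sigma_jA+\lambda I_r|^{-1/2}. \tag{5}$$

For $r=1$ this is the variable $A_t$ of (4). We put $A_0=0$.

**Theorem 2.1** *Let $1\le r\le\min(m,p)$, and let $H$ be a nonnegative definite $p\times p$ matrix of rank at most $r$. Let $N$ be the diagonal matrix of the $r$ largest eigenvalues of $\Sigma^{-1}(H-\lambda I)$. Then*

$$P\big(A^{(r)}_{m-r}\succeq N\big)\ \le\ P(S+\lambda I\succeq H)\ \le\ P\big(A^{(r)}_{m+r}\succeq N\big), \tag{6}$$

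*where the left inequality is asserted for $m\ge2r$.*

*In particular, let $u$ be any random $p$-vector independent of $S$ and of $A_{m\pm1}$. Then, for all $m\ge1$ and $y>0$,*

$$P\{u'(A_{m-1}\Sigma+\lambda I)^{-1}u\le y\}\ \le\ P\{u'Gu\le y\}\ \le\ P\{u'(A_{m+1}\Sigma+\lambda I)^{-1}u\le y\}. \tag{7}$$

If $m\ge p$ and $\lambda\downarrow0$, then $A_{m+1}$ converges in law to $\chi^2_{m-p+1}$, and the right inequality in (7) becomes the identity (3). For $u\sim\mathcal N_p(\delta,\Sigma)$, (7) brackets both the null and the nonnull distribution of the regularized Hotelling statistic.

To interpret (6), take $H=UT^{-1}U'$, with $U$ of size $p\times r$ and $T$ positive definite. The middle term is then $P(U'GU\preceq T)$. Thus (6) is the ridge counterpart of the classical theorem (Muirhead, 1982, Theorem 3.2.11) that, for $m\ge p$ and $U$ of rank $r$,

$$(U'S^{-1}U)^{-1}\sim\mathcal W_r\big((U'\Sigma^{-1}U)^{-1},\,m-p+r\big). \tag{8}$$

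Taking $T=yI_r$ and conditioning on $U$ brackets the law of the ridge version of Roy's largest root.

### 2.2 The mean

For $a\ge0$ define

$$d(a)=\mathrm{tr}\,[a\Sigma(a\Sigma+\lambda I)^{-1}],\qquad D(a)=a+d(a).$$

The function $D$ increases strictly from $0$ to $\infty$. For $t\ge0$, let $a_t$ solve $D(a_t)=t$, and put

$$d_t=d(a_t)=t-a_t,\qquad G_t=(a_t\Sigma+\lambda I)^{-1}.$$

The matrix $G_t$ is the Marchenko–Pastur approximation to $G$ for $t$ observations. For $t>0$, $\log a_t$ is the mode of $\log A_t$. We also put $L_0=0$ and

$$L_t=\log|I+a_t\Sigma/\lambda|-t\log(a_t/t)-d_t\qquad(t>0).$$

**Theorem 2.2** *For all $m,p,\Sigma$ and $\lambda>0$,*

$$G_{m+1}\ \preceq\ E[G]\ \preceq\ G_{m-1}. \tag{9}$$

*For the following three functionals, an interval of length one suffices:*

$$\mathrm{tr}\,[\Sigma G_m]\le E\,\mathrm{tr}\,[\Sigma G]\le\mathrm{tr}\,[\Sigma G_{m-1}],\qquad d_{m-1}\le E\,\mathrm{tr}\,[SG]\le d_m, \tag{10}$$

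$$L_{m-1}\le E\log|I+S/\lambda|\le L_m. \tag{11}$$

If $m>p+1$ and $\lambda\downarrow0$, then $a_{m-1}\to m-p-1$, and the right inequality in (9) becomes (2).

If instead $m+1<p$, multiply (9) by $\lambda$ and let $\lambda\downarrow0$. The projection $\Pi$ onto the range of $S$ then satisfies

$$(I+\alpha_{m+1}^0\Sigma)^{-1}\preceq E[I-\Pi]\preceq(I+\alpha_{m-1}^0\Sigma)^{-1},$$

where $\alpha_t^0\ge0$ solves $\mathrm{tr}\,[\alpha\Sigma(I+\alpha\Sigma)^{-1}]=t$. No stable rank condition is needed.

### 2.3 Ridge-type and double ridge AIC

Suppose that (1) contains the true model. For a constant $\tau\ge0$, let

$$\widehat\beta_\tau=(X'X+\tau I)^{-1}X'Y,\qquad k_\tau=\mathrm{tr}\,[X'X(X'X+\tau I)^{-1}],$$

so that $k_0=k$. Write $f$ for the normal density and $Y^*$ for an independent copy of $Y$. Following Srivastava and Kubokawa (2010), the Akaike information and the bias correction are

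$$AI_{\lambda,\tau}=E[-2\log f(Y^*\mid X\widehat\beta_\tau,\widehat\Sigma_\lambda)],\qquad \Delta_{\lambda,\tau}=AI_{\lambda,\tau}-E[-2\log f(Y\mid X\widehat\beta_\tau,\widehat\Sigma_\lambda)].$$

**Theorem 2.3** *Assume* (1) *with $m=n-k\ge2$. For every $p$, $\Sigma$ and constants $\lambda>0$, $\tau\ge0$,*

$$\frac{nd_m(d_m+2k_\tau)}{n-k-d_m}\ \le\ \Delta_{\lambda,\tau}\ \le\ \frac{nd_{m-1}(d_{m-1}+1+2k_\tau)}{n-k-d_{m-1}-1}. \tag{12}$$

*Moreover,*

$$L_{m-1}+(n+k)\frac{d_m}{a_m}\ \le\ \frac{AI_{\lambda,0}}n-p\log\frac{2\pi\lambda}{n}\ \le\ L_m+(n+k)\frac{d_{m-1}}{a_{m-1}}. \tag{13}$$

For $\tau=0$, the upper bound in (12) is the corrected AIC penalty with $p$ replaced by the effective dimension $d_{m-1}$. Since $d_{m-1}<p$, a constant ridge always lowers the required correction.

### 2.4 Ridge-type $C_p$

Let the full model have a design matrix $\widetilde X$ with $K$ linearly independent columns, and let $M_k$ use the first $k$ of them. In this subsection, $S$ is the residual matrix of the full model and $m=n-K$. Let $S_k$ be the residual matrix of $M_k$, and consider

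$$C(k)=\mathrm{tr}\,[(S+\lambda I)^{-1}S_k]+ck,\qquad k=1,\dots,K. \tag{14}$$

For a nonrandom ridge, the criterion $C_\lambda$ of Srivastava and Kubokawa (2010) is equivalent to (14) with $c=p/(n-K-p-1)+p/n$.

Let $e_1,\dots,e_K$ be the Gram–Schmidt vectors of $\widetilde X$, and put $u_j=Y'e_j\sim\mathcal N_p(\delta_j,\Sigma)$. These vectors are independent of $S$, and

$$C(j-1)-C(j)=T_j-c,\qquad T_j=u_j'Gu_j.$$

Hence (7) bounds, in finite samples, the probability of preferring $M_j$ to $M_{j-1}$. This holds whether or not $M_{j-1}$ is underspecified.

Let $M_{k^*}$ be the true model, so that $\delta_{k^*}\ne0$ and $\delta_j=0$ for $j>k^*$. Define

$$\pi_l=\frac{a_m\sigma_l}{a_m\sigma_l+\lambda},\qquad d^{(2)}=\sum_{l=1}^p\pi_l^2,\qquad v=m-d^{(2)},$$

$$\omega=\Big(\frac{m\,d^{(2)}}v\Big)^{1/2},\qquad \eta_j=a_m\delta_j'G_m\delta_j.$$

The number $v$ counts the effective residual degrees of freedom. It tends to $m-p$ as $\lambda\downarrow0$ when $p<m$.

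**Theorem 2.4** *Fix $K$ and $1<k^*<K$. Let $n,p,\Sigma,\lambda$, the design and the coefficients vary along any sequence for which $v\to\infty$.*

(i) *The difference between the two bounds in* (7) *tends to zero, uniformly in $y$ and in the law of $u$.*

(ii) *There is a nonrandom sequence of penalties $c$ for which minimizing* (14) *selects $M_{k^*}$ with probability tending to one if and only if*

$$\eta_{k^*}/\omega\to\infty. \tag{15}$$

The penalty in (ii) may depend on the parameters. Thus (15) marks the limit of what a given ridge can achieve.

## 3 Proofs of the main results

### 3.1 Proof of Theorem 2.1

*Reduction to an invariant $r\times r$ matrix.* Put

$$W=\Sigma^{-1/2}S\Sigma^{-1/2}\sim\mathcal W_p(I,m),\qquad M=\Sigma^{-1/2}(\lambda I-H)\Sigma^{-1/2}.$$

The event in the middle of (6) is $\{W+M\succeq0\}$. The law of $W$ is orthogonally invariant, so we may replace $M$ by $\mathrm{diag}(-N,\Gamma)$. Here $\Gamma=\mathrm{diag}(\gamma_1,\dots,\gamma_{p-r})$ holds the $p-r$ largest eigenvalues of $M$ in increasing order.

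Let $\ell_1\le\dots\le\ell_p$ be the eigenvalues of $\lambda\Sigma^{-1}$. Since $\lambda\Sigma^{-1}-M$ is nonnegative definite of rank at most $r$, Weyl's inequalities give

$$0<\ell_j\le\gamma_j\le\ell_{j+r},\qquad j=1,\dots,p-r. \tag{16}$$

Write $W=(Z_1,Z_2)'(Z_1,Z_2)$, where $Z_1$ is $m\times r$, $Z_2$ is $m\times(p-r)$, and all entries are independent standard normal. The block $Z_2'Z_2+\Gamma$ is positive definite. Taking its Schur complement, we get

$$P(S+\lambda I\succeq H)=P(Q\succeq N),\qquad Q=Z_1'(I_m+Z_2\Gamma^{-1}Z_2')^{-1}Z_1. \tag{17}$$

When $p=r$, the terms involving $\Gamma$ are absent.

The laws of $Q$ and $A_t^{(r)}$ are invariant under orthogonal conjugation. For a Haar distributed orthogonal matrix $O$, put

$$\Psi(q)=P\{O\,\mathrm{diag}(q_1,\dots,q_r)\,O'\succeq N\}.$$

This function is increasing in each $q_i$. Each probability in (6) is the expectation of $\Psi$ at the ordered eigenvalues of $A^{(r)}_{m-r}$, $Q$ or $A^{(r)}_{m+r}$.

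*Comparison of the eigenvalue densities.* By (5), the eigenvalues $q_1>\dots>q_r>0$ of $A_t^{(r)}$ have density

$$g_t(q)\ \propto\ \prod_{i<i'}(q_i-q_{i'})_+\ \prod_{i=1}^r\Big\{q_i^{(t-r-1)/2}e^{-q_i/2}\prod_{j=1}^p(\ell_j+q_i)^{-1/2}\Big\}.$$

By Lemma A.1, the eigenvalue density $g$ of $Q$ satisfies

$$\frac{g(q)}{g_m(q)}\ \propto\ h(q)\prod_{i=1}^r\rho(q_i)^{1/2},\qquad \rho(a)=\frac{\prod_{j=1}^p(\ell_j+a)}{\prod_{j=1}^{p-r}(\gamma_j+a)},$$

where $h$ is decreasing in each $q_i$ and $q_i^{r/2}h$ is increasing in $q_i$. By (16),

$$0\ \le\ \frac{a\rho'(a)}{\rho(a)}=\sum_{j=1}^p\frac a{\ell_j+a}-\sum_{j=1}^{p-r}\frac a{\gamma_j+a}\ \le\ r.$$

The lower bound uses $\gamma_j\ge\ell_j$, and the upper bound uses $\gamma_j\le\ell_{j+r}$. Thus $\rho(a)$ is increasing and $\rho(a)/a^r$ is decreasing. It follows that

$$\frac g{g_{m-r}}\propto h\prod_i\{q_i^r\rho(q_i)\}^{1/2}\ \text{ is increasing},\qquad \frac g{g_{m+r}}\propto h\prod_i\{\rho(q_i)/q_i^r\}^{1/2}\ \text{ is decreasing} \tag{18}$$

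in every coordinate. The density $g_{m-r}$ exists when $m\ge2r$.

*Conclusion.* We use the following form of the FKG inequality (Karlin and Rinott, 1980). Suppose a density $\phi$ on $(0,\infty)^r$ satisfies

$$\phi(x\vee y)\,\phi(x\wedge y)\ge\phi(x)\,\phi(y).$$

Then any two increasing functions, one bounded and the other integrable, have nonnegative covariance under $\phi$. The use of such positive dependence for ordered eigenvalues goes back to Dykstra and Hewett (1978) and Perlman and Olkin (1980).

Each factor $(q_i-q_{i'})_+$ satisfies the condition, because it is a log-concave function of a difference. Hence so does $g_t$. By (18),

$$E_g\Psi=E_{g_{m-r}}\Big[\Psi\,\frac g{g_{m-r}}\Big]\ge E_{g_{m-r}}\Psi,\qquad E_g\Psi=E_{g_{m+r}}\Big[\Psi\,\frac g{g_{m+r}}\Big]\le E_{g_{m+r}}\Psi.$$

This proves (6). The same argument shows that $P(A_t^{(r)}\succeq N)$ is increasing in $t$.

For (7), condition on $u$ and take $r=1$ and $H=uu'/y$. Then $S+\lambda I\succeq H$ is equivalent to $u'Gu\le y$. Also, for $a\ge0$,

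$$a\ge N\iff a\Sigma+\lambda I\succeq H\iff u'(a\Sigma+\lambda I)^{-1}u\le y.$$

So (6) gives (7), apart from the left inequality when $m=1$. That case follows from $G\preceq I/\lambda$. ■

### 3.2 Proofs of Theorems 2.2 and 2.3

By invariance and continuity, we may assume that $\Sigma$ is diagonal with distinct entries. Symmetry under sign changes shows that $E[G]$ is diagonal.

Put $s_j=w_j=\sigma_j/\lambda$ for $j\ge1$, and add an index $0$ with $s_0=0$ and $w_0=1$. Let $z_0,\dots,z_p$ be independent $\mathcal N_m(0,I)$ vectors, and define

$$F=I_m+\sum_{j=1}^ps_jz_jz_j',\qquad R_{ij}=z_i'F^{-1}z_j,\qquad \mu_j=E[R_{jj}].$$

Represent $S$ as the Gram matrix of the vectors $\sigma_j^{1/2}z_j$, $j\ge1$. Then $\lambda G_{ii}=1-s_iR_{ii}>0$. We can therefore write $\mu_j=1/(s_j+\kappa_j)$ with $\kappa_j>0$, for all $j\ge0$. In this notation,

$$E[G_{ii}]=\frac1{\sigma_i/\kappa_i+\lambda},\qquad D(1/\kappa)=\sum_{j=0}^p\frac{w_j}{s_j+\kappa}.$$

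Thus (9) is equivalent to $|D(1/\kappa_i)-m|\le1$ for each $i\ge1$.

*A positive correlation.* Put

$$C_{ij}=E[R_{ii}R_{jj}+R_{ij}^2]-\mu_i\mu_j.$$

Fix $i\ne j$, and replace $(z_i,z_j)$ by

$$(z_i\cos\varphi+z_j\sin\varphi,\ -z_i\sin\varphi+z_j\cos\varphi).$$

This preserves the joint law. Differentiating along such rotations is a standard device; see Pastur and Vasilchuk (2000). Here it gives

$$\frac{dR_{ij}}{d\varphi}=R_{jj}-R_{ii}-(s_i-s_j)(R_{ii}R_{jj}+R_{ij}^2).$$

Writing $\langle\cdot\rangle$ for the average over $\varphi\in[0,2\pi]$, we obtain

$$\langle R_{jj}\rangle-\langle R_{ii}\rangle=(s_i-s_j)\langle R_{ii}R_{jj}+R_{ij}^2\rangle. \tag{19}$$

Let $F_-=F-s_iz_iz_i'-s_jz_jz_j'$ and $B=(z_i,z_j)'F_-^{-1}(z_i,z_j)$. The $2\times2$ block of $R$ indexed by $i,j$ equals $B\{I+\mathrm{diag}(s_i,s_j)B\}^{-1}$, and the rotation conjugates $B$. Lemma A.2 therefore gives a second identity,

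$$\langle R_{jj}\rangle-\langle R_{ii}\rangle=(s_i-s_j)\langle R_{ii}\rangle\langle R_{jj}\rangle. \tag{20}$$

Comparing (19) and (20) shows that $C_{ij}=\mathrm{Cov}(\langle R_{ii}\rangle,\langle R_{jj}\rangle)$. By (20), the reciprocals of these two positive variables differ by the constant $s_i-s_j$. One variable is thus an increasing function of the other, and so

$$C_{ij}\ge0\qquad(i\ne j).$$

Taking expectations in (19) and dividing by $\mu_i\mu_j$, we also find

$$\kappa_i-\kappa_j=(s_i-s_j)\frac{C_{ij}}{\mu_i\mu_j}. \tag{21}$$

In particular, the $\kappa_j$ are ordered in the same way as the $s_j$.

*Summation.* Conditionally on $z_1,\dots,z_p$, the matrix $\sum_{j\ge0}w_jz_jz_j'$ has mean $F$. Consequently, for $i\ge1$,

$$\sum_{j\ge0}w_j\mu_j=m,\qquad \sum_{j\ge0}w_jE[R_{ii}R_{jj}]=m\mu_i,\qquad \sum_{j\ge0}w_jE[R_{ij}^2]=\mu_i.$$

Hence $\sum_{j\ge0}w_jC_{ij}=\mu_i$. Since $C_{ii}\ge\mu_i^2$,

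$$\sum_{j\ne i}\frac{w_jC_{ij}}{\mu_i}\le1-s_i\mu_i=\kappa_i\mu_i. \tag{22}$$

Now (21) gives

$$D(1/\kappa_i)-m=\sum_{j\ge0}w_j\Big(\frac1{s_j+\kappa_i}-\frac1{s_j+\kappa_j}\Big)=\sum_{j\ne i}\frac{w_jC_{ij}}{\mu_i}\cdot\frac{s_j-s_i}{s_j+\kappa_i}.$$

The last fraction lies in $[-s_i/\kappa_i,1]$, and its coefficients are nonnegative. By (22),

$$-1\le-s_i\mu_i\le D(1/\kappa_i)-m\le\kappa_i\mu_i\le1.$$

This proves (9).

*Traces and the determinant.* We have $\mathrm{tr}\,[SG]=p-\lambda\,\mathrm{tr}\,G$ and $d_t=p-\lambda\,\mathrm{tr}\,G_t$. So the two bounds in (10) with index $m-1$ follow from (9).

For the other two, put $\kappa=1/a_m$ and $\epsilon_j=\mu_j-1/(s_j+\kappa)$. Then $\sum_{j\ge0}w_j\epsilon_j=0$, and $\epsilon_j$ has the sign of $\kappa-\kappa_j$. By the ordering of the $\kappa_j$, we have $\epsilon_0\ge0$, and there is an $s^*$ such that $(s_j-s^*)\epsilon_j\le0$ for all $j$. Therefore

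$$E\,\mathrm{tr}\,[SG]=m-\mu_0\le m-a_m=d_m,$$

$$E\,\mathrm{tr}\,[\Sigma G]-\mathrm{tr}\,[\Sigma G_m]=-\sum_{j\ge1}s_j^2\epsilon_j=-\sum_{j\ge0}w_j(s_j-s^*)\epsilon_j\ge0.$$

This completes (10).

For $t>0$, the function $\log|I+a\Sigma/\lambda|-t\log(a/t)+a-t$ is stationary at $a=a_t$, where it equals $L_t$. Hence $\partial L_t/\partial\lambda=-d_t/\lambda$, and this also holds for $t=0$. On the other hand,

$$\frac{\partial}{\partial\lambda}E\log|I+S/\lambda|=-\frac{E\,\mathrm{tr}\,[SG]}\lambda.$$

All three terms in (11) vanish as $\lambda\to\infty$. Dividing the second part of (10) by $\lambda$ and integrating from $\lambda$ to $\infty$ proves (11), and with it Theorem 2.2.

*The Akaike information.* Let $P_\tau=X(X'X+\tau I)^{-1}X'$. The matrices $X\widehat\beta_\tau-X\beta$ and $(P_0-P_\tau)Y$ are independent of $S$. Their means are opposite, and their random parts are $P_\tau E$ and $(P_0-P_\tau)E$. Also,

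$$(Y-X\widehat\beta_\tau)'(Y-X\widehat\beta_\tau)=S+Y'(P_0-P_\tau)^2Y.$$

The contributions of the means therefore cancel in $\Delta_{\lambda,\tau}$. Since $\mathrm{tr}\,P_\tau^2-\mathrm{tr}\,(P_0-P_\tau)^2=2k_\tau-k$, we get

$$\Delta_{\lambda,\tau}=n(m+2k_\tau)E\,\mathrm{tr}\,[\Sigma G]-nE\,\mathrm{tr}\,[SG].$$

Similarly,

$$AI_{\lambda,0}=np\log(2\pi\lambda/n)+nE\log|I+S/\lambda|+n(n+k)E\,\mathrm{tr}\,[\Sigma G].$$

Substituting (10) and (11), with $\mathrm{tr}\,[\Sigma G_t]=d_t/a_t$ and $a_t=t-d_t$, gives (12) and (13). ■

### 3.3 Proof of Theorem 2.4

Write $a=a_m$ and $d=d_m=\sum_l\pi_l$. Note that

$$v=aD'(a)=a+\sum_l\pi_l(1-\pi_l),\qquad \omega^2=d^{(2)}+(d^{(2)})^2/v.$$

For $t=m\pm1$, the density of $\log(A_t/a)$ is proportional to $e^{-\Phi(x)}$, where $\Phi'(x)=\{D(ae^x)-t\}/2$. Thus $|\Phi'(0)|=1/2$. Each summand of $aD'(a)$ changes by a factor between $e^{-|x|}$ and $e^{|x|}$ when $a$ is replaced by $ae^x$. Hence

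$$e^{-|x|}v/2\le\Phi''(x)\le e^{|x|}v/2.$$

It follows that $\Phi(x\sqrt{2/v})-\Phi(0)\to x^2/2$ for every $x$. Convexity supplies a common exponential bound on the tails, so dominated convergence gives

$$\sqrt{v/2}\ \varepsilon\ \to\ \mathcal N(0,1)\ \text{ in law},\qquad \varepsilon=A_t/a-1. \tag{23}$$

The limit is the same for both values of $t$. The Kolmogorov distance between $A_{m-1}$ and $A_{m+1}$ therefore tends to zero. Given $u$, the outer events in (7) have the form $\{A_t\ge N\}$, which proves (i).

For (ii), let $u\sim\mathcal N_p(\delta,\Sigma)$, work in an eigenbasis of $\Sigma$, and write $u_l=\sigma_l^{1/2}(\xi_l+\theta_l)$ with independent standard normal $\xi_l$. Put

$$\eta=a\delta'G_m\delta=\sum_l\pi_l\theta_l^2,\qquad V_i=\sum_l\pi_l^i(\xi_l+\theta_l)^2\quad(i=1,2).$$

Then

$$a\,u'(A_t\Sigma+\lambda I)^{-1}u=\sum_l\frac{\pi_l(\xi_l+\theta_l)^2}{1+\varepsilon\pi_l}. \tag{24}$$

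This is always at least $V_1-\varepsilon V_2$. When $|\varepsilon|\le1/2$, it differs from $V_1$ by at most $2|\varepsilon|V_2$. Moreover,

$$EV_1=d+\eta,\qquad \mathrm{Var}\,V_1\le2d^{(2)}+4\eta\sqrt{d^{(2)}},\qquad EV_2\le d^{(2)}+\eta.$$

By (23), the variable (24) equals $d+\eta+O_P(\omega+\sqrt{\omega\eta}+\eta/\sqrt v)$ for both values of $t$. The two inequalities in (7) transfer this estimate to $T_j$:

$$aT_j=d+\eta_j+O_P\big(\omega+\sqrt{\omega\eta_j}+\eta_j/\sqrt v\big). \tag{25}$$

In particular, $aT_j-d\ge\eta_j/2-O_P(\omega)$ with probability tending to one.

*Sufficiency.* Assume (15), and choose $ac=d+\sqrt{\omega\eta_{k^*}}$. For $j>k^*$ we have $\eta_j=0$, so $T_j<c$ with probability tending to one. For $k<k^*$, again with probability tending to one,

$$a\{C(k)-C(k^*)\}=\sum_{j=k+1}^{k^*}(aT_j-ac)\ge\frac{\eta_{k^*}}2-K\sqrt{\omega\eta_{k^*}}-O_P(\omega)>0.$$

Hence $M_{k^*}$ is selected consistently.

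*Necessity.* Suppose that some penalty is consistent while $\eta_{k^*}/\omega$ is bounded along a subsequence. Consistency requires

$$P(T_{k^*}\ge c)\to1,\qquad P(T_{k^*+1}>c)\to0.$$

By (25), the first requirement forces $ac\le d+L\omega$ eventually along this subsequence, for some constant $L>0$. Apply the right inequality of (7), and then (24) with $\theta=0$ and $t=m+1$. Since $\omega\le\sqrt{d^{(2)}}+d^{(2)}/\sqrt v$, we obtain

$$P(T_{k^*+1}>c)\ge P\big(V_1>d+L\sqrt{d^{(2)}}\big)\,P\big(V_2\ge d^{(2)}/2\big)\,P\big(\varepsilon\le-2L/\sqrt v\big).$$

Here we used that $\varepsilon$ is independent of the $\xi_l$, and that increasing events in the independent variables $\xi_l^2$ are positively correlated.

The third factor has a positive limit by (23). The second is at least $1/12$ by the Paley–Zygmund inequality. For the first, write

$$(V_1-d)/\sqrt{d^{(2)}}=\sum_lc_l(\xi_l^2-1),\qquad c_l\ge0,\quad\sum_lc_l^2=1,$$

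and pass to a further subsequence on which $\max_lc_l$ converges. If the limit is zero, the central limit theorem bounds the first factor away from zero. If it is positive, the term with the largest coefficient exceeds $L+2$ with probability bounded away from zero. The sum of the other terms is independent of it, and is at least $-2$ with probability at least $1/2$ by Chebyshev's inequality.

In both cases $P(T_{k^*+1}>c)$ stays away from zero, a contradiction. ■

## 4 Examples

### 4.1 Sharpness of the shifts

*The upper bound in* (6). Take $p=r$, $\Sigma=I$ and $H=(\lambda+x)I$ with $x>0$. The middle term is the probability that the smallest eigenvalue of a $\mathcal W_r(I,m)$ matrix is at least $x$. For $m+r-1<t<m+r$, the law of $A_t^{(r)}$ tends to $\mathcal W_r(I,t-r)$ as $\lambda\downarrow0$.

The smallest eigenvalue of a $\mathcal W_r(I,s)$ matrix is below $x$ with probability of order $x^{(s-r+1)/2}$ as $x\downarrow0$. So the upper bound with index $t$ fails for small $x$ and $\lambda$. By monotonicity in $t$, no index below $m+r$ is valid in general.

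*The lower bound in* (6). Let $m\ge2r$, and take

$$\Sigma=\mathrm{diag}(\epsilon I_r,I_{m+r}),\qquad H=\mathrm{diag}(\lambda(1+\epsilon x)I_r,0).$$

Then $N=\lambda xI_r$ and $\Gamma=\lambda I$. Fix $m-r<t\le m$ and let $\epsilon,\lambda\downarrow0$. In (17), $Q/\lambda$ tends to $Z_1'(Z_2Z_2')^{-1}Z_1$. By (8) and (5), the limiting densities of $Q/\lambda$ and $A_t^{(r)}/\lambda$ are proportional to

$$|A|^{(m-r-1)/2}|I+A|^{-(m+2r)/2}\qquad\text{and}\qquad|A|^{(t-r-1)/2}|I+A|^{-(m+r)/2}.$$

Rescaling $A$ by $x$ shows that, as $x\to\infty$, they give the event $\{A\succeq xI\}$ probabilities of orders $x^{-r^2}$ and $x^{-r(m+r-t)/2}$. The second is larger. Thus no index above $m-r$ is valid in general.

*The bounds in* (9). By (2), the index $m-1$ cannot be raised when $m\ge3$. For the other side, take $\Sigma=\mathrm{diag}(\epsilon,I_{m+2})$, and let $\epsilon\downarrow0$ and then $\lambda\downarrow0$. In the notation of Section 3.2, $1/(\lambda\kappa_1)$ tends to $E\,\mathrm{tr}\,W^{-1}=m$, where $W\sim\mathcal W_m(I,m+2)$. Hence

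$$D(1/\kappa_1)\to\frac{(m+2)m}{m+1}=m+\frac m{m+1}.$$

So $m+1$ cannot be replaced, for all $m$, by $m+c$ with a constant $c<1$.

### 4.2 As many responses as residual degrees of freedom

Let $\Sigma=I$ and $m=p\to\infty$, with $p\lambda\to\infty$ and $\lambda=O(p)$. Then $a_m(a_m+\lambda)=p\lambda$, and

$$v=a_m(1+\pi_1)\asymp(p\lambda)^{1/2}.$$

Condition (15) becomes

$$\|\delta_{k^*}\|^2\gg p^{3/4}\lambda^{-1/4}.$$

Without a ridge, (3) shows that $T_j$ is a noncentral $\chi^2_p$ variable divided by an independent $\chi^2_1$. Consistency then requires $\|\delta_{k^*}\|^2\gg p$.

A ridge of order one, which is the order used in the simulations of Srivastava and Kubokawa (2010), lowers the required signal from $p$ to $p^{3/4}$. A ridge of order $p$ lowers it further, to $p^{1/2}$.

## 5 Concluding remarks

In any quadratic form of $(S+\lambda I)^{-1}$, the Wishart matrix acts like a scalar random multiple of $\Sigma$. The law of the multiplier is given by (4) to within one degree of freedom, and the Marchenko–Pastur formula for the mean has the same precision.

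The results have three limitations.

1. The proofs use normality and a ridge that does not depend on $S$. If an estimated ridge lies in $[\lambda_-,\lambda_+]$ with probability at least $1-\alpha$, monotonicity in $\lambda$ still gives (7), with $\lambda_-$ on the left, $\lambda_+$ on the right and an additive error $\alpha$.
2. For $r>1$, Theorem 2.1 controls the events $\{U'GU\preceq T\}$. It does not assert a stochastic order for the trace or determinant of $U'GU$.
3. The bounds (12) depend on $\Sigma$, and their width can be of the same order as the change in penalty between neighbouring models. They evaluate the bias correction but do not by themselves define a selection rule.

## A Appendix

**Lemma A.1** *Let $m\ge r$, let $\Gamma$ be positive definite, and let $Q$ be as in* (17). *The eigenvalues $q_1>\dots>q_r>0$ of $Q$ have density proportional to*

$$h(q)\prod_{i<i'}(q_i-q_{i'})\prod_{i=1}^rq_i^{(m-r-1)/2}e^{-q_i/2}\,|\Gamma+q_iI|^{-1/2},$$

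*where*

$$h(q)=E\Big|I+\sum_{l=1}^mx_lx_l'\Big|^{r/2}.$$

*Here the $x_l$ are independent centered normal vectors, with covariance $(\Gamma+q_lI)^{-1}$ for $l\le r$ and $\Gamma^{-1}$ for $l>r$. On $(0,\infty)^r$, the function $h$ is decreasing in each $q_i$, and $q_i^{r/2}h(q)$ is increasing in $q_i$.*

**Proof.** Put $F=I_m+Z_2\Gamma^{-1}Z_2'$ and $V=F^{-1/2}Z_1$, so that $Q=V'V$. Given $Z_2$, the columns of $V$ are independent $\mathcal N_m(0,F^{-1})$ vectors. The unconditional density of $V$ is therefore

$$(2\pi)^{-mr/2}\,E\big[|F|^{r/2}\,\mathrm{etr}(-V'FV/2)\big], \tag{26}$$

where the expectation is over $F$ only.

The law of $F$ is invariant under orthogonal conjugation, so (26) depends only on the eigenvalues $q_i$ of $V'V$. Evaluate it at the matrix whose top $r\times r$ block is $\mathrm{diag}(q_i^{1/2})$ and whose other rows vanish. Let $x_l'$ denote the rows of $Z_2\Gamma^{-1/2}$, which are independent $\mathcal N(0,\Gamma^{-1})$. Then

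$$\mathrm{tr}\,V'FV=\sum_{i=1}^rq_i(1+\|x_i\|^2),\qquad |F|=\Big|I+\sum_{l=1}^mx_lx_l'\Big|.$$

Multiplying the $\mathcal N(0,\Gamma^{-1})$ density by $e^{-q_i\|x_i\|^2/2}$ gives the $\mathcal N(0,(\Gamma+q_iI)^{-1})$ density times $|\Gamma|^{1/2}|\Gamma+q_iI|^{-1/2}$. Hence (26) is proportional to

$$h(q)\prod_{i=1}^re^{-q_i/2}|\Gamma+q_iI|^{-1/2}.$$

The Jacobian of the singular value decomposition contributes $\prod_{i<i'}(q_i-q_{i'})\prod_iq_i^{(m-r-1)/2}$. This gives the stated density.

Now fix $i\le r$ and put $B=I+\sum_{l\ne i}x_lx_l'$. The law of $B$ does not involve $q_i$, and

$$|B+x_ix_i'|=|B|\,(1+\|B^{-1/2}x_i\|^2).$$

The squared length of an $\mathcal N(0,C)$ vector has the law of $\xi'C\xi$, with $\xi$ standard normal. Taking $\xi$ independent of $B$, we obtain

$$h(q)=E\Big[|B|^{r/2}\big\{1+\xi'B^{-1/2}(\Gamma+q_iI)^{-1}B^{-1/2}\xi\big\}^{r/2}\Big].$$

In the Loewner order, $(\Gamma+q_iI)^{-1}$ decreases with $q_i$ and $q_i(\Gamma+q_iI)^{-1}$ increases. Both monotonicity statements follow. ■

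**Lemma A.2** *Let $B$ be a nonnegative definite $2\times2$ matrix and let $s_1,s_2\ge0$. Let $B_\varphi$ be the conjugate of $B$ by the rotation through $\varphi$, and put $R=B_\varphi\{I+\mathrm{diag}(s_1,s_2)B_\varphi\}^{-1}$. Then the averages over $\varphi$ satisfy*

$$\langle R_{22}\rangle-\langle R_{11}\rangle=(s_1-s_2)\langle R_{11}\rangle\langle R_{22}\rangle.$$

**Proof.** By continuity, assume that $B$ is positive definite and that $\delta=(s_1-s_2)/2\ne0$. There are constants $c$ and $b$, and a uniformly distributed angle $\psi$, such that

$$R^{-1}=B_\varphi^{-1}+\mathrm{diag}(s_1,s_2)=\begin{pmatrix}c+\delta+b\cos\psi&b\sin\psi\\ b\sin\psi&c-\delta-b\cos\psi\end{pmatrix}.$$

The determinant of this matrix is $\zeta-2\delta b\cos\psi>0$, where $\zeta=c^2-\delta^2-b^2$. Put

$$J=\Big\langle\frac1{\zeta-2\delta b\cos\psi}\Big\rangle=(\zeta^2-4\delta^2b^2)^{-1/2},\qquad J_1=\Big\langle\frac{\delta+b\cos\psi}{\zeta-2\delta b\cos\psi}\Big\rangle.$$

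Then

$$\langle R_{11}\rangle=cJ-J_1,\qquad \langle R_{22}\rangle=cJ+J_1,\qquad 1+2\delta J_1=(\zeta+2\delta^2)J.$$

Since $(\zeta+2\delta^2)^2=J^{-2}+4\delta^2c^2$, squaring the last identity gives

$$(1+2\delta J_1)^2=1+4\delta^2c^2J^2.$$

Hence $2J_1=2\delta(c^2J^2-J_1^2)$, which is the assertion. ■
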